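# A Short Proof of the Characterization of Proximal Smoothness

Claude

*Autonomous unpublished manuscript*

Let $X$ be a closed subset of a real Hilbert space, let $d_X$ be its distance function, and let $r>0$. Clarke, Stern and Wolenski showed that continuous differentiability of $d_X$ on the tube $\{0<d_X<r\}$ is equivalent to each of five other conditions. We give a short, self-contained proof of all these equivalences, with the same radius and no further hypothesis. The difficult implication is obtained by minimizing one convex function over one ball. No variational principle, density theorem, differential equation or subdifferential calculus is used.

*Keywords:* Hilbert space, distance function, proximal smoothness, prox-regularity, closest points.

*2020 Mathematics Subject Classification:* 49J52, 41A65.

## 1. Introduction

The smoothness of a distance function reflects the geometry of the underlying set. A basic instance is the main result of Clarke, Stern and Wolenski [6, Theorem 4.1], which gives six equivalent descriptions of the *proximally smooth* subsets of a Hilbert space. These sets extend Federer's sets of positive reach [8], and they are the uniformly prox-regular sets of Poliquin, Rockafellar and Thibault [11], who developed the local theory. See Colombo and Thibault [7] and Thibault [13] for comprehensive accounts.

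The difficulty of the theorem lies in passing from infinitesimal to finite information. If $d_X$ is differentiable and closest points exist, then $d_X$ grows at unit rate in some direction at each point of the tube. One must deduce that it grows by the full amount $\rho$ over a ball of radius $\rho$. In $\mathbb R^n$, Federer follows the gradient field by means of Peano's existence theorem. The proof in [6] introduces a value function, regularizes it, estimates its proximal subgradients through Ekeland's principle and the Clarke calculus, and applies a subgradient criterion for the Lipschitz property. The shortest earlier route known to us is Vlasov's method from the theory of Chebyshev sets ([14]; see also Fletcher and Moors [10]). There a maximality principle of Bishop–Phelps or Ekeland type gives growth at every rate $\lambda<1$, and one lets $\lambda$ tend to $1$.

We observe that no approximation is needed. Any minimizer of
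$$F(w):=\|w-u\|^2-d_X(w)^2 \tag{1.1}$$
over the closed ball of radius $\rho$ about $u$ is a point of full growth, and the first-order condition for a minimum shows this at once.

The ingredients have precedents. Up to an affine term, $F$ is the convex function of Asplund [1]. Extremal balls that avoid $X$ occur in the classical proofs of the Bunt–Motzkin theorem. Maximizing a semiconcave function minus a penalty is a known device for propagating singularities; see Cannarsa and Cheng [4] and, for singularities of distance functions in Hilbert space, Strömberg [12]. Our second tool, Lemma 3.2, is known and is reproved here: see Fitzpatrick [9] for Fréchet derivatives, and Borwein and Giles [3] and Clarke, Ledyaev and Wolenski [5] for subgradients. Our contribution is the minimization of (1.1) over a ball, and the reduction of the whole theorem to this step and Lemma 3.2. We have not met this argument elsewhere, although we have not checked it against every proof in [7], [11] and [13].

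Section 2 fixes the terminology, and section 3 proves the two tools. Section 4 contains the proof of the theorem and, for completeness, of its two principal complements in [6]. The separate results of [6] on lower-$C^2$ functions are not treated.

A picture may help before we begin. The number $F(w)$ is the power of the point $u$ with respect to the largest open ball centered at $w$ that misses $X$. Suppose that this ball touches $X$ at $x$ and that $d_X$ is differentiable at $w$. Then the power decreases fastest when the center moves in the direction $u-x$, which is never zero if $u\notin X$. A center tethered to $u$ therefore comes to rest only when the tether is taut and points directly away from $x$. At that moment $x$, $u$ and $w$ lie on a line, and the distances add.

## 2. Preliminaries

Throughout, $X$ is a nonempty closed subset of a real Hilbert space $H$. For $S\subseteq H$ we write
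$$d_S(u):=\inf_{x\in S}\|u-x\|,\qquad \operatorname{proj}_S(u):=\{x\in S:\|u-x\|=d_S(u)\},$$
with $d_\emptyset\equiv+\infty$. If $S\neq\emptyset$, then $d_S$ is Lipschitz of rank 1. For $r>0$ we put
$$U(r):=\{0<d_X<r\},\qquad X(r):=\{d_X\le r\},\qquad Y(r):=\{d_X\ge r\}.$$

The *proximal normal cone* to a closed set $S$ at $x\in S$ is
$$N_S^P(x):=\{t(z-x): t\ge0,\ z\in H,\ x\in\operatorname{proj}_S(z)\}.$$
A nonzero $\zeta\in N^P_X(x)$ is *realized by an $r$-ball* if the open ball of radius $r$ about $x+r\zeta/\|\zeta\|$ misses $X$, that is, if $d_X(x+r\zeta/\|\zeta\|)\ge r$.

The *proximal subdifferential* $\partial_Pf(u)$ of $f:H\to\mathbb R$ consists of those $\zeta$ for which there is $\sigma>0$ such that
$$f(u+h)\ge f(u)+\langle\zeta,h\rangle-\sigma\|h\|^2\quad\text{for all small }h.$$

For $v\ne0$, expanding $2\|v\|\,\|v+h\|\le\|v\|^2+\|v+h\|^2$ gives
$$\|v+h\|\le\|v\|+\Big\langle \frac v{\|v\|},h\Big\rangle+\frac{\|h\|^2}{2\|v\|}. \tag{2.1}$$
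Taking $v=u-z$, we see that a cone touching $f$ from below away from its vertex supplies a proximal subgradient. That is, for $z\neq u$ and $c\in\mathbb R$,
$$f\ge c-\|\cdot-z\|\ \text{ with equality at }u\quad\Longrightarrow\quad\frac{z-u}{\|z-u\|}\in\partial_Pf(u). \tag{2.2}$$

The *Gâteaux derivative* $f'(u)$, when it exists, is the vector satisfying $\lim_{t\downarrow0}(f(u+th)-f(u))/t=\langle f'(u),h\rangle$ for all $h$. The proof of the main theorem quotes only two textbook facts: closed balls of $H$ are weakly compact, and a Gâteaux derivative that is continuous on an open set is a Fréchet derivative there.

## 3. General results

We begin with the growth property described in the introduction.

**Theorem 3.1.** *Let $u\notin X$, let $\rho>0$, and let $D$ be the closed ball of radius $\rho$ about $u$. Suppose that at every $z\in D$ with $d_X(z)\ge d_X(u)$, the set $\operatorname{proj}_X(z)$ is nonempty and $d_X$ is Gâteaux differentiable. Then there is a point $z$ such that*
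$$\|z-u\|=\rho\qquad\text{and}\qquad d_X(z)=d_X(u)+\rho .$$

**Proof.** The function $F$ in (1.1) is the supremum over $x\in X$ of the continuous affine functions
$$A_x(w):=\|w-u\|^2-\|w-x\|^2=2\langle x-u,w\rangle+\|u\|^2-\|x\|^2 .$$
It is therefore weakly lower semicontinuous, and attains its minimum over $D$ at some point $z$. From $F(z)\le F(u)$ we get $d_X(z)\ge d_X(u)$. Hence $F$ is Gâteaux differentiable at $z$, and we may choose $x\in\operatorname{proj}_X(z)$.

The function $F-A_x$ is nonnegative on $H$ and vanishes at $z$, so $F'(z)=2(x-u)$. Since $z$ minimizes $F$ over the convex set $D$,
$$\langle x-u,w-z\rangle\ge0\qquad\forall w\in D.$$
In other words, $z$ maximizes $\langle u-x,\cdot\rangle$ over the ball $D$. As $u\ne x$, this forces
$$z=u+\rho\,\frac{u-x}{\|u-x\|}.$$
Thus $d_X(z)=\|z-x\|=\|u-x\|+\rho\ge d_X(u)+\rho$. The opposite inequality is the Lipschitz property. $\square$

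The next lemma recovers the closest point from a subgradient. Its hypothesis holds when $\zeta\in\partial_Pd_S(u)$, and also when $\zeta$ is the Fréchet derivative of $d_S$ at $u$.

**Lemma 3.2.** *Let $S\subseteq H$ be nonempty and closed, let $\delta:=d_S(u)>0$, and suppose that*
$$d_S(u+h)\ge\delta+\langle\zeta,h\rangle-o(\|h\|)\quad\text{as }h\to0. \tag{3.1}$$
*Put $p:=u-\delta\zeta$. Then:*

(1) *Every sequence $x_i\in S$ with $\|u-x_i\|\to\delta$ converges to $p$, and $\operatorname{proj}_S(u)=\{p\}$.*

(2) *$d_S$ has Fréchet derivative $\zeta$ at $u$.*

**Proof.** By (3.1) and the inequality $s^2\ge\delta^2+2\delta(s-\delta)$, every $x\in S$ satisfies
$$\|u+h-x\|^2\ge d_S(u+h)^2\ge\delta^2+2\langle u-p,h\rangle-o(\|h\|).$$
Expanding the left side, we obtain
$$2\langle x-p,h\rangle\le\|u-x\|^2-\delta^2+o(\|h\|),$$
where the remainder does not depend on $x$. Given $\varepsilon>0$, fix $t>0$ so small that the remainder is at most $\varepsilon t$ whenever $\|h\|=t$. Taking the supremum over these $h$ gives
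$$2\|x-p\|\le\frac{\|u-x\|^2-\delta^2}{t}+\varepsilon\qquad\forall x\in S.$$
Hence every sequence as in (1) converges to $p$. Such sequences exist and $S$ is closed, so $p\in\operatorname{proj}_S(u)$. Constant sequences show that there is no other closest point.

Finally, (2.1) with $v=u-p$ gives
$$d_S(u+h)\le\|u-p+h\|\le\delta+\langle\zeta,h\rangle+\frac{\|h\|^2}{2\delta}.$$
Together with (3.1), this proves (2). $\square$

## 4. Proximally smooth sets

The set $X$ is called *proximally smooth of radius $r$* if it satisfies condition (a) below. The statement is that of [6, Theorem 4.1], with the same lettering.

**Theorem 4.1.** *Let $X$ be a closed subset of a real Hilbert space, and let $r>0$. These six conditions are equivalent:*

(a) *$d_X$ is of class $C^1$ on $U(r)$.*

(b) *Every point of $U(r)$ has a closest point in $X$, and $d_X$ is Gâteaux differentiable on $U(r)$.*

(c) *Every point of $U(r)$ has a closest point in $X$, and*
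$$d_X(u)+d_{Y(r')}(u)=r'\quad\text{whenever }0<d_X(u)<r'<r.$$

(d) *Every point of $U(r)$ has a closest point in $X$, and each nonzero proximal normal to $X$ is realized by an $r$-ball.*

(e) *$N^P_{X(r')}(u)\ne\{0\}$ whenever $0<d_X(u)=r'<r$.*

(f) *$\partial_Pd_X(u)$ is nonempty for each $u\in U(r)$.*

**Remark 4.2.** For $X=\emptyset$ all six conditions hold vacuously, so our standing assumption $X\ne\emptyset$ loses nothing.

**Proof of the theorem.**

(a) $\Longrightarrow$ (b):

The derivative is a Fréchet derivative, so Lemma 3.2 provides the closest points.

(b) $\Longrightarrow$ (c):

Let $0<d_X(u)<r'<r$ and put $\rho:=r'-d_X(u)$. The Lipschitz property gives $\|y-u\|\ge\rho$ for all $y\in Y(r')$. It also shows that every $z$ with $\|z-u\|\le\rho$ and $d_X(z)\ge d_X(u)$ lies in $U(r)$. Theorem 3.1 therefore yields a point of $Y(r')$ at distance $\rho$ from $u$. Hence $d_{Y(r')}(u)=\rho$.

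(c) $\Longrightarrow$ (d):

Let $\zeta\in N^P_X(x)$ be a unit vector, and let $0<r'<r$. We have $d_X(x+t\zeta)=t$ for some $t>0$, and hence, by the Lipschitz property, for all smaller $t>0$. Fix such a $t<r'$, and put $u:=x+t\zeta$ and $Y:=Y(r')$. By (c), $d_Y(u)=r'-t>0$; in particular, the closed set $Y$ is nonempty.

Every point of $Y$ is at distance at least $r'$ from $x$. Thus $d_Y\ge r'-\|\cdot-x\|$, with equality at $u$, and (2.2) gives $-\zeta\in\partial_Pd_Y(u)$. By Lemma 3.2 applied to $Y$,
$$x+r'\zeta=u+(r'-t)\zeta\in Y.$$
So $d_X(x+r'\zeta)\ge r'$. Letting $r'\uparrow r$ gives $d_X(x+r\zeta)\ge r$.

(d) $\Longrightarrow$ (e):

Let $0<d_X(u)=r'<r$. Choose $x\in\operatorname{proj}_X(u)$ and put $z:=x+(r/r')(u-x)$. By (d), $d_X(z)\ge r$. For every $y\in X(r')$,
$$\|z-y\|\ge d_X(z)-d_X(y)\ge r-r'=\|z-u\|.$$
Hence $u\in\operatorname{proj}_{X(r')}(z)$, and $0\ne z-u\in N^P_{X(r')}(u)$.

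(e) $\Longrightarrow$ (f):

Let $u\in U(r)$ and $r':=d_X(u)$. By (e), $u\in\operatorname{proj}_{X(r')}(z)$ for some $z\ne u$, and necessarily $d_X(z)>r'$. Given $x\in X$, let $y$ be the point of the segment $[x,z]$ at distance $r'$ from $x$. Then $y\in X(r')$, so
$$\|z-x\|=r'+\|z-y\|\ge r'+\|z-u\|.$$
The triangle inequality now gives $d_X\ge r'+\|z-u\|-\|\cdot-z\|$, with equality at $u$. By (2.2), $\partial_Pd_X(u)\ne\emptyset$.

(f) $\Longrightarrow$ (a):

By Lemma 3.2, each $u\in U(r)$ has a unique closest point $p(u)$ in $X$, and $d_X$ has the Fréchet derivative
$$d_X'(u)=\frac{u-p(u)}{d_X(u)}. \tag{4.1}$$
If $u_i\to u$ in $U(r)$, then
$$d_X(u)\le\|u-p(u_i)\|\le\|u-u_i\|+d_X(u_i)\to d_X(u). \tag{4.2}$$
Part 1 of the lemma gives $p(u_i)\to p(u)$, so $d'_X$ is continuous. This closes the cycle. $\square$

**Remark 4.3.** Theorem 3.1 takes the place of the whole value function argument in [6]. The other implications no longer need the density of points having closest points, the limiting subdifferential, or the identification of $\partial_Pd_X$ with the unit normals to $X(r')$ in [6, Theorem 3.4]. They rest on Lemma 3.2, the observation (2.2) and the triangle inequality.

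We finish with the two complements, which come from [6, Theorems 4.8 and 4.11]. The arguments are the standard ones.

**Corollary 4.4.** *Suppose that conditions* (a)–(f) *hold, and let $0<r'<r$. Then the closest point map $p$ is Lipschitz of rank $r/(r-r')$ on $U(r')$, and $d'_X$ is locally Lipschitz on $U(r)$.*

**Proof.** Let $u,w\in U(r')$. Condition (d) gives
$$\Big\|p(u)+r\,\frac{u-p(u)}{d_X(u)}-p(w)\Big\|\ge r.$$
Squaring and using $d_X(u)<r'$, we get
$$\langle u-p(u),p(w)-p(u)\rangle\le\frac{r'}{2r}\|p(w)-p(u)\|^2.$$
Adding the same inequality with $u$ and $w$ interchanged yields
$$\Big(1-\frac{r'}r\Big)\|p(u)-p(w)\|^2\le\langle u-w,p(u)-p(w)\rangle .$$
The Cauchy–Schwarz inequality proves the first assertion, and (4.1) then gives the second. $\square$

**Corollary 4.5.** *If $X$ is weakly closed, then conditions* (a)–(f) *are also equivalent to:*

(g) *Every point of $U(r)$ has exactly one closest point in $X$.*

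**Proof.** By Lemma 3.2, (f) implies (g). Assume (g), write $p(u)$ for the closest point, and let $u_i\to u$ in $U(r)$. By (4.2) and weak closedness, every weak cluster point of the bounded sequence $p(u_i)$ is a closest point to $u$, and so equals $p(u)$. Thus $u-p(u_i)\to u-p(u)$ weakly. The norms converge too, so the convergence is strong and $p$ is continuous.

For small $h$, the inequalities $d_X(u)\le\|u-p(u+h)\|$ and $d_X(u+h)\le\|u+h-p(u)\|$ give
$$2\langle u-p(u+h),h\rangle\le d_X(u+h)^2-d_X(u)^2-\|h\|^2\le2\langle u-p(u),h\rangle.$$
Hence $d_X^2$ has the continuous derivative $2(u-p(u))$ on $U(r)$. Since $d_X>0$ there, (a) follows. $\square$

**Remark 4.6.** A recent preprint of Bardamov and Skvortsov [2] constructs, in every infinite-dimensional Hilbert space, a closed nonconvex set satisfying (g) for all $r$. A closed set satisfying (a) for all $r$ is convex [6, Corollary 4.6], so their example shows that norm closedness would not suffice in Corollary 4.5. None of the proofs above depends on it.
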